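# The Dynamic Stability of Backwards Induction is Undecidable in Six-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the replicator dynamic in finite perfect information games with no chance moves and no payoff ties. Every homogeneous polynomial vector field is encoded in such a game with six players, none of whom moves twice. If the vector field is globally asymptotically stable, the backwards induction component is interior asymptotically stable. If it is not, arbitrarily small mutations lead to a different equilibrium outcome. Together with a recent theorem of Shevchenko, Liu and Liu, this gives one game tree on which no algorithm can tell from the payoffs whether backwards induction is stable, or whether it is attracting. Nevertheless, every interior trajectory of these games converges to a Nash equilibrium. The two-player case remains open.

Keywords: perfect information, backwards induction, replicator dynamic, interior asymptotic stability, undecidability.

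JEL classification numbers: C62, C72, C73.

## 1 Introduction

Backwards induction solves a generic perfect information game by a single pass through its tree. Whether boundedly rational populations will keep to this solution is a harder question. Decisions off the equilibrium path are not subject to selection, so the solution lies in a whole component $G^*$ of Nash equilibria with the same outcome. An evolutionary justification must show that a small mutation dies out wherever in $G^*$ it occurs.

Cressman and Schlag (1995) posed this problem for the replicator dynamic on the normal form. For generic two-player games they showed that interior trajectories converge to Nash equilibria and that $G^*$ is the only possible interior asymptotically stable set. They proved that $G^*$ has this property when there are two actions at each node and at most three consecutive decisions, and they gave longer games in which it fails. What one would like is a criterion that separates the games in which evolution supports backwards induction from those in which it does not. Their results make such a criterion plausible: all trajectories converge, and each of their counterexamples is detected on a $2\times2$ face of the strategy space.

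We show that, with six players, no effective criterion exists. Our main result, Theorem 3, turns a homogeneous polynomial vector field $W$ into a perfect information game without ties. If the origin is globally asymptotically stable for $W$, then $G^*$ is interior asymptotically stable. Otherwise, trajectories starting arbitrarily near $G^*$ converge to another equilibrium outcome. For a given dimension and degree, all these games have the same tree, the same ordinal preferences and the same set $G^*$.

Shevchenko, Liu and Liu (2026) proved that global asymptotic stability of homogeneous fields is undecidable. It follows that stability of $G^*$ is undecidable on one fixed tree, and so is interior attraction (Theorem 4). On that tree, no finite system of polynomial conditions with rational coefficients characterizes either property. Nor is there a computable lower bound on the size of the mutations that an interior asymptotically stable $G^*$ withstands.

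The word "generic" has the same meaning here as in Cressman and Schlag: no player has the same payoff at two terminal nodes. Our payoffs do satisfy other algebraic identities, and we make no claim about almost all payoffs.

The obstacle to the encoding is perfect information itself. A player can condition on every earlier move, no player is ever indifferent between two outcomes, and the behavior off the path at the moment of a mutation is almost arbitrary. It is therefore not enough to place $W$ on some invariant face of the strategy space. All other faces must be controlled as well. We let an entrant face four players with nearly identical payoffs. Two of them run a lottery, and the other two carry the vector field. In the common interest version of their game, the only rest points with payoff zero are those at which the lottery is fair, the last two players ignore what they observe, and their mixed strategies represent a point of a prescribed manifold. Zero is also the entrant's payoff from staying out, so the fate of a mutation is settled near that manifold.

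Turning to related work, Hart (2002) and Kuzmics (2004) obtain backwards induction in stochastic models with persistent mutation. Demichelis and Ritzberger (2003) give a topological necessary condition for a component to be asymptotically stable, and Cressman (2003) develops the deterministic theory for extensive forms. For normal form games, Avramopoulos (2015) shows that recognizing asymptotic stability is coNP-hard. Andrade, Frongillo and Piliouras (2023) simulate Turing machines with the replicator dynamic, and Hirota (2026) constructs noncomputable basin probabilities. Those two constructions use unrestricted payoff matrices and computations that may run forever along a trajectory. In our games every interior trajectory converges.

Undecidability of Lyapunov stability for polynomial vector fields is due to Korda (2026). We use the later theorem of Shevchenko, Liu and Liu without reproving it. Three older ideas also enter the construction: monomials as coordinates for a polynomial flow (Brenig, 1988), algebraic varieties as sets of mixed equilibria (Datta, 2003), and the common payoff as a Lyapunov function (Hofbauer and Sigmund, 1998).

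Section 2 gives the definitions and the convergence result. Section 3 places a flow inside a four-player game, and Section 4 links that flow to the stability of backwards induction. Section 5 derives undecidability and Section 6 concludes. The more technical proofs are in Appendix A.

## 2 Convergence and Stability

A *game* is a finite extensive form game with perfect information and no chance moves. It is *generic* if each player's payoff function $u_i$ is injective on the terminal nodes. A pure strategy specifies an action at each of the player's nodes. A *state* $\sigma=(\sigma_i)$ is a profile of mixed strategies, and it is *interior* if all pure strategies have positive frequency.

For a function $\varphi$ on the terminal nodes, $\varphi(\sigma)$ denotes its expectation. The replicator dynamic (Taylor, 1979) is

$$\dot\sigma_i(s)=\sigma_i(s)\,[\,u_i(s,\sigma_{-i})-u_i(\sigma)\,].\tag{1}$$

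In a generic game, $G^*$ is the connected component of the set of Nash equilibria that contains the backwards induction profile.

**Definition 1** *$G^*$ is* stable *if each neighborhood $O$ of $G^*$ contains a neighborhood whose forward trajectories stay in $O$. It is* interior attracting *if all interior trajectories starting in some neighborhood of $G^*$ have their limit points in $G^*$. It is* interior asymptotically stable *if it has both properties.*

These are the concepts of Cressman and Schlag (1995). Their convergence theorem is stated for two players. We need the following variant, whose proof adapts their device of sorting frequencies by the finiteness of their time integrals.

**Theorem 1** *In a generic game in which no player moves twice on a path, every interior trajectory converges to a Nash equilibrium.*

Proof. See Appendix A.

## 3 A Flow Inside a Game

This section constructs a game $\Gamma'$ between four players, numbered 3 to 6. Their payoffs will all be close to $-P$, for one function $P$ on the terminal nodes. Call a state *null* if $P(s,\sigma_{-i})=0$ for each player $i$ and each $s$ in the support of $\sigma_i$. If all four payoffs equal $-P$, then (1) gives $\dot P=-Q$, where

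$$Q(\sigma)=\sum_i\sum_s\sigma_i(s)\,[\,P(s,\sigma_{-i})-P(\sigma)\,]^2 .\tag{2}$$

The null states are exactly those with $P=Q=0$. Our aim is to prescribe the set of null states. The next example shows how two players can replace a chance move.

**Example 1** *Player 3 picks $k\in\{1,\dots,n\}$, where $n\ge2$, according to a distribution $p$. Player 4 sees $k$ and either stops, giving $P=1$, or goes, giving $P=1-n$. A pure strategy of player 4 is the set $T$ of nodes at which she goes.*

*At a null state, each $T$ in use has $p(T)=1/n$, and each $k$ in use belongs to $T$ with probability $1/n$. Thus $p_k\le 1/n$ for all $k$. So $p$ is uniform, and player 4 mixes uniformly over the singletons.*

Let $M=h^{-1}(0)\subset\mathbb R^{\bar d}$ be nonempty and compact, where $h$ is a polynomial map with rational coefficients whose derivative is onto at each point of $M$. By a rational affine change of coordinates, identify $\mathbb R^{\bar d}$ with the hyperplane

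$$\Big\{y=(y_0,\dots,y_{\bar d}) \;\Big|\; \sum_a y_a=1\Big\}$$

in such a way that all $y_a$ are positive on $M$. Fix a degree bound $\bar D$ and an integer $N\ge\max\{\deg h,\ \bar D+2\bar d+1\}$.

The set of *labels* is $L=\{+,-\}\times\{0,\dots,\bar d\}^N$. Define $\Xi(y)\in\mathbb R^L$ by

$$\Xi(y)_{(\pm,a_1,\dots,a_N)}=\tfrac12\,y_{a_1}\cdots y_{a_N}.$$

For $y\in M$ this is a probability vector with full support. Since $\sum y_a=1$, every polynomial in $y$ of degree at most $N$ is a linear function of $\Xi(y)$. Given $\tau\in(0,1)$, put

$$\tilde y_a=\frac{1-\tau}{\bar d+1}+\tau y_a,\qquad R=\{(\Xi(\tilde y),\Xi(y))\mid y\in M\}.$$

The tree of $\Gamma'$ begins as in Example 1, with $n=m+2$ for an integer $m\geq 1$ chosen below. If player 4 goes at node $k$, then *branch $k$* is played:

- In a branch $k\le m$, player 5 picks a label. Player 6 sees it and also picks a label.
- In branch $m+1$, only player 5 picks a label.
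- In branch $n$, only player 6 picks a label.

A pure strategy of player 5 or 6 is *blind* if it picks the same label at all of that player's nodes. Mixtures of blind strategies are distributions $r$ and $r'$ on $L$. In this way $R$ is a set of strategy pairs.

Given a function $H_k$ on the terminal nodes of branch $k$, let $H_k(\sigma_5,\sigma_6)$ be its expectation when that branch is played. Write $H=(H_1,\dots,H_n)$ and $\Phi=\sum_kH_k$.

**Lemma 1** *There are an integer $m$, a rational $\tau\in(0,1)$ and injective rational-valued functions $H_k$ with the following properties.*

*(i) $\Phi=0$ on all pairs of blind strategies.*

*(ii) $(\sigma_5,\sigma_6)\in R$ if and only if $H(\sigma_5,\sigma_6)=0$ and $\Phi(s,\sigma_6)=\Phi(\sigma_5,s')=0$ for all $s$ and $s'$ in the respective supports.*

*(iii) On $R$, $\Phi(s,\sigma_6)\ne0$ and $\Phi(\sigma_5,s')\neq0$ for all $s$ and $s'$ that are not blind.*

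*(iv) As a function of $(r,r')$, $H$ has a derivative whose kernel at each point of $R$ is the tangent space of $R$.*

Proof. See Appendix A.

Take a rational $\delta>0$ with $\delta|H_k|\le 1/4$ for all $k$. Define

$$P=\lambda_k\ \text{ if player 4 stops at }k,\qquad P=\lambda_k(1-n-\delta H_k)\ \text{ in branch }k.$$

The $\lambda_k$ are positive rationals, chosen after $\delta$ so that $P$ is injective. This is possible because, for each $k$, the numbers multiplying $\lambda_k$ are distinct and nonzero. Note that $P$ is negative in every branch.

Let $p$ be the strategy of player 3 and let $q_k$ be the probability that player 4 goes at $k$. Put $\hat p_k=\lambda_kp_k/(\lambda\cdot p)$ and $w_k=n+\delta H_k(\sigma_5,\sigma_6)$. Then

$$P(\sigma)=(\lambda\cdot p)\Big(1-\sum_k\hat p_kq_kw_k\Big).\tag{3}$$

The *regular* strategies are all strategies of player 3, the singletons of player 4, and the blind strategies of players 5 and 6. They span a face $E$ of the state space. Let $V$ be the set of states in $E$ at which $\hat p$ and $q$ are uniform and $(r,r')\in R$. It is a compact manifold in the relative interior of $E$.

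For any state, let $y(\sigma)$ be the distribution of the letter $a_1$ in player 6's label in branch $n$. This linear map takes $V$ diffeomorphically onto $M$.

**Lemma 2** *If $\delta$ is small enough, the null states are exactly the points of $V$. At these points, $P(s,\sigma_{-i})=0$ if and only if $s$ is regular.*

Proof. On $V$ we have $w_k=n$ for all $k$. By (3), every strategy of player 3 then gives $P=0$, and a set $T$ of player 4 gives $(\lambda\cdot p)(1-|T|)$. A pure strategy of player 5 or 6 gives $-(\lambda\cdot p)\delta\Phi/n^2$. By Lemma 1, this proves the second assertion and shows that the points of $V$ are null.

Now let $\sigma$ be null, and put $v_k=\hat p_kw_k$. The conditions for players 3 and 4 are

$$q_kw_k=1\ \text{ if }p_k>0,\qquad \sum_{k\in T}v_k=1\ \text{ if }\sigma_4(T)>0 .$$

Each $k$ in use belongs to some $T$ in use, so $v_k\le1$ for all $k$. Since $\sum v_k\ge n-1/4$, each $v_k$ is at least $3/4$. Hence every $k$ is in use and every $T$ in use is a singleton. It follows that

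$$\hat p_k=q_k=1/w_k,\qquad \sum_k1/w_k=1 .$$

Write $H_k$ and $\Phi$ for the values at $\sigma$. The last equation says that $\sum H_k/w_k=0$. Therefore

$$\Phi=\sum_kH_k\Big(1-\frac n{w_k}\Big)=\delta\sum_k\frac{H_k^2}{w_k}\ \ge\ \frac{\delta}{2n}|H|^2 .\tag{4}$$

For $s$ in the support of $\sigma_5$, the null condition is $\sum_k(H_k(s,\sigma_6)-H_k)/w_k^2=0$. Thus

$$\Phi(s,\sigma_6)-\Phi=\sum_k\big(H_k(s,\sigma_6)-H_k\big)\Big(1-\frac{n^2}{w_k^2}\Big)=O(\delta|H|),\tag{5}$$

with a constant independent of $\delta$ and $\lambda$. The same holds for player 6.

We use an elementary fact. For a polynomial $\varphi$ of degree at most two on a Euclidean affine space, there are $c,C>0$ such that

$$|\varphi|+|\nabla\varphi|\le c\quad\Longrightarrow\quad|\varphi|\le C|\nabla\varphi|^2 .$$

Indeed, if the affine map $\nabla\varphi$ has no zero, it is bounded away from zero. If it has a zero, diagonalizing the quadratic part gives $|\varphi-\varphi_0|\le C|\nabla\varphi|^2$, where $\varphi_0$ is the critical value. When $\varphi_0\neq0$, the hypothesis cannot hold for small $c$.

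Apply this to the bilinear function $\Phi$ on the affine hull of the face spanned by the supports of $\sigma_5$ and $\sigma_6$. There are finitely many such faces. By (4) and (5), the hypothesis holds for small $\delta$, and so

$$\frac{\delta}{2n}|H|^2\le\Phi\le C\delta^2|H|^2 .$$

For small $\delta$ this forces $H=0$. Then (5) and Lemma 1(ii) give $(\sigma_5,\sigma_6)\in R$. Finally $w_k=n$, so $\hat p$ and $q$ are uniform. ■

Fix such a $\delta$. Let $\mu(\sigma)$ be the total frequency of the strategies that are not regular, and put

$$e(\sigma)=\big(\operatorname{dist}(\sigma,V)^2+\mu(\sigma)\big)^{1/2}.$$

**Lemma 3** *(i) A smooth function that vanishes on $V$ is $O(e)$. If its derivative along $E$ also vanishes on $V$, it is $O(e^2)$. The constants depend only on a bound for its first two derivatives. In particular, $P=O(e^2)$.*

*(ii) At each point of $V$, the kernel of the Hessian of $P|_E$ is the tangent space of $V$.*

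*(iii) There are $c_0,c_1>0$ such that $Q\ge2c_1e^2$ wherever $|P|\le c_0$.*

Proof. See Appendix A.

A small change in the payoffs of players 5 and 6 now sets $V$ in motion.

**Theorem 2** *There are a polynomial $\rho$, positive on $M$, and a linear map $X\mapsto(U_3,\dots,U_6)$ with rational coefficients and $U_3=U_4=0$, with the following properties. Let $X$ be a polynomial vector field of degree at most $\bar D$ that is tangent to $M$, and give $\Gamma'$ the payoffs $u_i=-P+\eta U_i$.*

*(i) $V$ is invariant under (1), and $\dot y=\eta\rho(y)X(y)$ on $V$.*

*(ii) For all small $\eta>0$, uniformly over any bounded set of such $X$, we have $\dot P\le-c_1e^2$ wherever $|P|\le c_0$.*

Proof. Let $\rho=\prod_ay_a\tilde y_a$. Along $\rho X$, the logarithmic derivative of a coordinate of $\Xi(y)$ is a sum of terms $\rho X_a/y_a$. For $\Xi(\tilde y)$ it is a sum of terms $\tau\rho X_a/\tilde y_a$. These are polynomials of degree at most $N$, whether written in $y$ or in $\tilde y$. Hence there are numbers $\alpha_{jl}$ and $\alpha'_{jl}$, rational linear functions of $X$, such that along $\rho X$

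$$\frac d{dt}\log\Xi_j(\tilde y)=\sum_l\alpha_{jl}\,\Xi_l(y),\qquad \frac d{dt}\log\Xi_l(y)=\sum_j\alpha'_{jl}\,\Xi_j(\tilde y).$$

On $V$, branch 1 is reached with a constant rational probability $\pi>0$. At its terminal node with labels $(j,l)$, put $U_5=\alpha_{jl}/\pi$ and $U_6=\alpha'_{jl}/\pi$. Let all other values of the $U_i$ be zero.

On $V$, the term $-P$ contributes nothing to (1), by Lemma 2. Players 3 and 4 are therefore at rest. Each blind strategy earns $\eta$ times the logarithmic derivative displayed above. These payoffs average to zero, because the coordinates of $\Xi$ sum to one. This proves (i).

Let $Z$ be the replicator field of the payoffs $(U_i)$, so that $\dot P=-Q+\eta\,ZP$. The field $Z$ is tangent to $E$ and to $V$. On $V$, the derivative of $P|_E$ vanishes, and $Z$ lies in the kernel of its Hessian. Thus $ZP$ and its derivative along $E$ both vanish on $V$. By Lemma 3(i), $ZP=O(e^2)$, uniformly for bounded $X$. Part (ii) follows from Lemma 3(iii). ■

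## 4 Dynamic Stability

Fix $d\ge2$ and $D\ge1$. Let $\mathcal W$ be the set of homogeneous polynomial vector fields of degree $D$ on $\mathbb R^d$ with all coefficients in $[-1,1]$. We call $W$ *globally asymptotically stable* if the origin is Lyapunov stable for $\dot v=W(v)$ and attracts every solution. Multiplying $W$ by a positive constant does not affect this property, so the bound on the coefficients is only a normalization.

We apply Section 3 to

$$M=\{(\theta,z,\zeta)\in\mathbb R^d\times\mathbb R^2\mid |\theta|^2=1,\ z^2+\zeta^2=1\}$$

with $\bar D=D+4$. For $W\in\mathcal W$, let $\gamma(\theta)=\theta\cdot W(\theta)$ and let $X$ be the field

$$\dot\theta=W(\theta)-\gamma(\theta)\theta,\qquad \dot z=\gamma(\theta)z\zeta^2,\qquad\dot\zeta=-\gamma(\theta)z^2\zeta .\tag{6}$$

It is tangent to $M$ and linear in $W$. Up to a change of time, $\theta$ moves like the direction of a solution of $\dot v=W(v)$, and $z/\zeta$ moves like its length.

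The coordinate $z$ is an affine function of $y$. We regard it as a function of the state through $y(\sigma)$. Choose rational vectors $z^5,z^6\in\mathbb R^L$ with

$$z^5\cdot\Xi(\tilde y)=z(y),\qquad z^6\cdot r'=z(y(r'))\ \text{ for every distribution } r',$$

where $y(r')$ is the distribution of the letter $a_1$ under $r'$. Let $F=z^5_jz^6_l/\pi$ at the terminal node $(j,l)$ of branch 1, and let $F=0$ elsewhere. The entrant's payoff will be

$$f=P+\eta F .$$

On $V$ it equals $\eta z^2$. In the next two lemmas, the dynamic is that of $\Gamma'$ with the payoffs of Theorem 2.

**Lemma 4** *There are $b>0$ and a rational $\eta>0$ such that the following hold for all $W\in\mathcal W$.*

*(i) The functions $f$ and $-u_3,\dots,-u_6$ order the terminal nodes as $P$ does, and $f$ has the sign of $P$ at each of them.*

*(ii) Wherever $0\le f\le c_0/2$,*

$$\dot P\le-c_1e^2\le-4b|P|,\qquad \dot f\le bf-\frac{c_1}4e^2\le b(f-|P|).\tag{7}$$

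Proof. See Appendix A.

Fix this $\eta$. By (7), the set $\{f\le0\}$ is forward invariant. That is, behavior that deters entry continues to deter it. What remains is the question of how long a small gain from entry can last.

**Lemma 5** *(i) If $W$ is globally asymptotically stable, there are $\varepsilon_0,C,\nu>0$ such that every trajectory with $f(\sigma(0))\le\varepsilon_0$ satisfies*

$$f(\sigma(t))\le C\exp(-\nu t)\max\{f(\sigma(0)),0\}\qquad\text{for all }t\ge0 .$$

*(ii) Otherwise, for each $\varepsilon>0$ there is a trajectory with $f(\sigma(0))<\varepsilon$ and $\inf_{t\ge0}f(\sigma(t))>0$.*

Proof. See Appendix A.

We now define the game $\Gamma(W)$. Player 1 either *exits* or *continues*. If she continues, player 2 either *stays out* or *enters*. If he enters, $\Gamma'$ is played. The payoffs are:

| | Player 1 | Player 2 | Players $i=3,\dots,6$ |
|---|---|---|---|
| Exit | $0$ | $*$ | $*$ |
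| Continue, stay out | $1$ | $0$ | $*$ |
| Terminal nodes of $\Gamma'$ | distinct rationals in $[-2,-1]$ | $f$ | $-P+\eta U_i$ |

The entries $*$ do not affect (1). We take them to be distinct integers that exceed all other entries for all $W\in\mathcal W$. By Lemma 4(i), $\Gamma(W)$ is generic.

Let $x_1$ be the frequency of continuing and $x_2$ that of entering, and let $\sigma$ again denote the state of $\Gamma'$. Player 1's payoff from continuing is $\bar u=1-x_2+x_2u_1(\sigma)$, which lies in $[1-3x_2,\,1-2x_2]$. The dynamic (1) reads

$$\dot x_1=x_1(1-x_1)\bar u,\qquad\dot x_2=x_1x_2(1-x_2)f(\sigma),\tag{8}$$

while $\sigma$ follows the dynamic of $\Gamma'$ at speed $x_1x_2$.

**Lemma 6** *In $\Gamma(W)$, $G^*=\{x_1=1,\ x_2=0,\ f(\sigma)\le0\}$. Some neighborhood of $G^*$ contains no other Nash equilibrium.*

Proof. Call the displayed set $G$. Its points are Nash equilibria. By Lemma 4(i), backwards induction minimizes $f$ in every subgame of $\Gamma'$, and the minimum in $\Gamma'$ is negative. So $G$ contains the backwards induction profile.

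Starting from any point of $G$, move the strategies of players 6, 5, 4 and 3, in this order, along line segments to their backwards induction strategies. The value of $f$ does not increase on any of these segments. Hence $G$ is connected.

A Nash equilibrium with $x_2<1/3$ has $\bar u>0$, and so $x_1=1$. If also $x_2=0$, it lies in $G$. If $x_2>0$, then $f(\sigma)=0$ and $\sigma$ is a Nash equilibrium of $\Gamma'$. As $\sigma$ is then a rest point, (7) gives $\sigma\in V$. But on $V$, player 4 earns $0$ and would earn $(\lambda\cdot p)(n-1)>0$ by always going. This is a contradiction. ■

**Theorem 3** *Fix $d\ge2$ and $D\ge1$. The games $\Gamma(W)$, $W\in\mathcal W$, are generic six-player games in which no player moves twice on a path. They have the same tree, the same ordinal preferences and the same component $G^*$. Their payoffs are an affine function of $W$ with rational coefficients. Moreover:*

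*(i) If $W$ is globally asymptotically stable, then $G^*$ is interior asymptotically stable.*

*(ii) Otherwise, every neighborhood of $G^*$ contains a nonempty open set of interior states whose trajectories converge to Nash equilibria in which player 1 exits. In particular, $G^*$ is neither stable nor interior attracting.*

Proof. The opening assertions follow from the construction and Lemmas 4 and 6.

Introduce the clocks $t_1=\int_0^t x_1$ and $t_2=\int_0^tx_1x_2$. The pair $(x_2,\sigma)$ solves an autonomous system in the clock $t_1$, and $\sigma$ follows the dynamic of $\Gamma'$ in the clock $t_2$. Integrating (8) gives

$$1-x_1=(1-x_1(0))\exp\Big(-\int_0^{t_1}\bar u\Big),\qquad 1-x_2=(1-x_2(0))\exp\Big(-\int_0^{t_2}f\Big),\tag{9}$$

where each integral is taken in its own clock. By compactness, the sets

$$O_\varepsilon=\{1-x_1\le\varepsilon,\ x_2\le\varepsilon,\ f\le\varepsilon\}$$

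form a base of neighborhoods of $G^*$.

(i) Start in $O_\varepsilon$ with $\varepsilon$ small. By Lemma 5(i), both $f$ and $\int_0^{t_2}f$ stay below a constant multiple of $\varepsilon$. By (9), so does $x_2$. Then $\bar u>0$, and $x_1$ does not decrease. Thus the trajectory stays in $O_{C\varepsilon}$ for a constant $C$, and $G^*$ is stable. An interior trajectory starting in $O_\varepsilon$ converges to a Nash equilibrium in $O_{C\varepsilon}$, by Theorem 1. For small $\varepsilon$ this equilibrium lies in $G^*$, by Lemma 6.

(ii) Take $\sigma(0)$ from Lemma 5(ii), with $x_1(0)=1-\varepsilon$ and $x_2(0)=\varepsilon$. This state lies in $O_\varepsilon$. Along the autonomous system for $(x_2,\sigma)$, the payoff $f$ stays above a positive constant, so $x_2\to1$ and eventually $\bar u\le-1/2$. Hence there is an integer $S$ for which the solution of that system satisfies

$$\int_0^S\bar u<\log(1-x_1(0)).\tag{10}$$

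This is an open condition on the initial state. It therefore holds on an open set of nearby interior states.

Consider any interior state that satisfies (10) for some $S$. Since $x_1$ remains positive, (9) shows that the clock $t_1$ never reaches $S$. Thus $\int_0^\infty x_1\,dt\le S$. The trajectory converges to a Nash equilibrium by Theorem 1, and its limit must have $x_1=0$. ■

**Remark 1** *Player 1 serves only to make an excursion permanent. If she is deleted, the same proofs apply with $x_1\equiv1$. In the resulting five-player game, $G^*$ is interior asymptotically stable in case (i). In case (ii) it is not stable, since $x_2\to1$ from states arbitrarily near $G^*$.*

## 5 Undecidability

We use the following result of Shevchenko, Liu and Liu (2026, Theorem 1.1).

> *For every sufficiently large $d$ and every odd $D\ge3$, the set of globally asymptotically stable homogeneous polynomial vector fields of degree $D$ on $\mathbb R^d$ with rational coefficients is many-one complete among the recursively enumerable sets.*

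In particular, this set is undecidable and its complement is not recursively enumerable. Fix such a $d$, take $D=3$, and let $\mathcal T$ be the tree of Theorem 3.

**Theorem 4** *The tree $\mathcal T$ has six players, no chance moves, and no path on which a player moves twice. No algorithm decides, given generic integer payoffs on $\mathcal T$, whether $G^*$ is stable. The same is true of interior attraction and of interior asymptotic stability.*

Proof. Given a rational homogeneous cubic field, rescale it to lie in $\mathcal W$ and form $\Gamma(W)$. This requires only the evaluation of a fixed rational affine map. Multiply all payoffs by a common denominator, which rescales time in (1). By Theorem 3, each of the three properties holds in the resulting game if and only if the given field is globally asymptotically stable. ■

By Remark 1, five players suffice for stability and for interior asymptotic stability.

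Refinements such as perfect and sequential equilibrium can be defined by first-order formulas in the payoffs and strategies (Blume and Zame, 1994). No criterion of that kind captures the dynamic concepts.

**Corollary 1** *Among the generic payoffs on $\mathcal T$, none of the three properties in Theorem 4 is equivalent to a formula built from polynomial inequalities with rational coefficients, logical connectives and quantifiers over real numbers.*

Proof. The truth of such a formula at an integer point is decidable (Tarski, 1951). ■

Interior asymptotic stability guarantees that sufficiently small mutations are harmless. There is no effective way to say how small.

**Corollary 2** *There is no computable function $\beta$ from the positive integers to themselves with the following property. Whenever a generic game on $\mathcal T$ has integer payoffs in $[-B,B]$ and $G^*$ is interior asymptotically stable, every interior trajectory starting within $1/\beta(B)$ of $G^*$ converges to $G^*$.*

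Proof. Suppose that $\beta$ exists. Given a rational $W\in\mathcal W$, compute a bound $B$ for the integer version of $\Gamma(W)$. Search for an integer $S$ and a rational interior state within $1/\beta(B)$ of $G^*$ that satisfy (10). The distance condition is decidable, by Lemma 6 and Tarski's theorem. When the strict inequality (10) holds, numerical integration with error bounds verifies it in finite time. We run all these verifications in parallel.

If $W$ is not globally asymptotically stable, the search succeeds, by the proof of Theorem 3(ii). If $W$ is globally asymptotically stable, it cannot succeed: $G^*$ is interior asymptotically stable, and (10) implies $x_1\to0$. So the fields that are not globally asymptotically stable would be recursively enumerable, a contradiction. ■

## 6 Discussion

The games $\Gamma(W)$ are simple from the standpoint of rationality. Nobody moves twice, so no player has to predict the behavior of someone who has already deviated. The last four players agree on the ranking of the outcomes that follow entry, and the entrant ranks these outcomes in reverse. The dynamic always leads interior states to a Nash equilibrium. Even so, deciding whether backwards induction survives rare mutations in these games is as hard as the halting problem.

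The source of instability differs from that in the examples of Cressman and Schlag. There, a rare deviation selects for responses that turn it from unprofitable to profitable. Here, (7) rules this out. Instability arises because an arbitrarily small gain from entry can persist for an arbitrarily long time. Each interior trajectory converges, but there is no bound on how long trajectories near the boundary may first follow the flow on $V$.

Two questions remain. The construction needs four players after entry, and we do not know whether stability is decidable for two-player games. It also uses exact identities among the payoffs, although there are no ties. An algorithm that is correct outside a set of payoffs of measure zero is therefore not excluded.

## 7 References

Andrade, G.P., Frongillo, R., and Piliouras, G. (2023). "No-Regret Learning in Games is Turing Complete," *Proc. ACM Conf. on Economics and Computation*, 111. arXiv:2202.11871.

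Avramopoulos, I. (2015). "On the Computational Complexity of Evolution," arXiv:1506.00095.

Blume, L.E., and Zame, W.R. (1994). "The Algebraic Geometry of Perfect and Sequential Equilibrium," *Econometrica* **62**, 783-794.

Brenig, L. (1988). "Complete Factorisation and Analytic Solutions of Generalized Lotka-Volterra Equations," *Phys. Lett. A* **133**, 378-382.

Cressman, R. (2003). *Evolutionary Dynamics and Extensive Form Games.* MIT Press, Cambridge, Mass.

Cressman, R., and Schlag, K.H. (1995). "The Dynamic (In)Stability of Backwards Induction," Disc. Paper **B-347**, University of Bonn. Revised version in *J. Econ. Theory* **83** (1998), 260-285.

Datta, R.S. (2003). "Universality of Nash Equilibria," *Math. Oper. Res.* **28**, 424-432.

Demichelis, S., and Ritzberger, K. (2003). "From Evolutionary to Strategic Stability," *J. Econ. Theory* **113**, 51-75.

Hart, S. (2002). "Evolutionary Dynamics and Backward Induction," *Games Econ. Beh.* **41**, 227-264.

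Hirota, D. (2026). "When Basin Probabilities Become Noncomputable in Replicator Dynamics," arXiv:2612.02944.

Hofbauer, J., and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics.* Cambridge University Press.

Korda, M. (2026). "Lyapunov Stability of Polynomial Vector Fields is Undecidable," arXiv:2609.22058.

Kuzmics, C. (2004). "Stochastic Evolutionary Stability in Extensive Form Games of Perfect Information," *Games Econ. Beh.* **48**, 321-336.

Shevchenko, I.O., Liu, J., and Liu, X. (2026). "Global Asymptotic Stability of Homogeneous Polynomial Vector Fields is Undecidable," arXiv:2610.12434.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry.* 2nd ed., University of California Press.

Taylor, P. (1979). "Evolutionarily Stable Strategies With Two Types of Players," *J. Applied Prob.* **16**, 76-83.

## A The Proofs

**Proof of Theorem 1.** For a node $v$, let $\pi_v(t)>0$ be the probability that it is reached. For an action $a$ at $v$, let $x_{va}$ be its probability and $u_{va}$ the mover's expected payoff after it. Put $Y_{va}(t)=\int_0^t\pi_vu_{va}$.

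No player moves twice on a path. Hence $u_i(s,\sigma_{-i})$ equals $\sum_v\pi_vu_{v,s(v)}$, summed over the nodes of player $i$, plus a term independent of $s$. So the frequency of $s$ at time $t$ is proportional to its initial frequency times $\exp\sum_vY_{v,s(v)}(t)$. All initial frequencies are positive. Therefore $x_{va}$ stays within a constant factor of

$$\tilde x_{va}=\frac{\exp Y_{va}}{\sum_{a'}\exp Y_{va'}},$$

and $\tilde x_{va}$ is Lipschitz in the local time $\int_0^t\pi_v$.

Call a node *heavy* if $\int_0^\infty\pi_v=\infty$. The root is heavy, and each heavy decision node has a heavy child. If $v$ is heavy and $a$ leads to a child that is not, then $\tilde x_{va}$ is Lipschitz and integrable in local time. Hence $x_{va}\to0$.

Suppose that some node has two heavy children, and let $v$ be a deepest such node. Each heavy child of $v$ starts a unique heavy path. By the previous paragraph, the corresponding $u_{va}$ converges to the mover's payoff at the end of that path. These limits are distinct by genericity. Of two such actions, the one with the smaller limit has $\tilde x_{va}$ decaying exponentially in local time. Its child is then not heavy, a contradiction.

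So exactly one terminal node $v^*$ is heavy, and $\int_0^\infty(1-\pi_{v^*})<\infty$. Subtracting the constant $u_i(v^*)$ from the payoffs in (1) shows that $|\dot\sigma|\le C(1-\pi_{v^*})$. Thus the trajectory converges. If the limit were not a Nash equilibrium, some positive frequency would eventually grow at an exponential rate forever, which is impossible. ■

**Proof of Lemma 1.** *Step 1: equations for $R$.* Let $K$ be the stochastic matrix on $L$ that treats the $N+1$ entries of a label independently. It keeps each entry with probability $\tau$ and otherwise redraws it uniformly. Then $K\Xi(y)=\Xi(\tilde y)$. The matrix $K$ is invertible, being a tensor product of invertible matrices. All its entries tend to $1/|L|$ as $\tau\to0$.

For $v\in\mathbb R^L$ and an initial segment $\omega$ of a label, let $v[\omega]$ be the sum of the coordinates whose labels begin with $\omega$. Put $y_a(r')=r'[+a]+r'[-a]$. Let $\hat h$ be a rational linear map with $\hat h(\Xi(y))=h(y)$. Consider the following equations for distributions $r,r'$:

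$$r=Kr',\qquad r'[+]=\tfrac12,\qquad r'[\omega a]=(K^{-1}r)[\omega]\;y_a(r'),\qquad\hat h(r')=0 .\tag{11}$$

Here $\omega$ ranges over a sign followed by fewer than $N$ letters, and $a$ ranges over the letters.

By induction on the length of $\omega$, the first three groups say that $r'=\Xi(y)$ and $r=K\Xi(y)$, where $y=y(r')$. The last says that $y\in M$. So the solution set is $R$. The same induction applies to the linearized equations. It shows that they force the variation of $(r,r')$ to be $(K\,D\Xi\,\dot y,\ D\Xi\,\dot y)$ with $Dh\,\dot y=0$. Thus they define the tangent space of $R$.

Each scalar equation in (11) is affine in $r$ and in $r'$ separately. It can therefore be written as $\sum_{j,l}r_jr'_l\,g(j,l)=0$. Let $m$ be twice the number of these equations. This number does not depend on $\tau$.

*Step 2: a test for player 6.* A pure strategy $s'$ of player 6 consists of labels $s'_{kj}$, for $k\le m$ and $j\in L$, and a label $s'_n$. We choose an injective $\psi:L\to\mathbb Z$ that changes sign with the sign of the label. We also choose nonzero rationals $B_{kj}$ with $\sum_{k\le m}B_{kj}=1$ for each $j$. We require that

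$$\Theta_{s'}(r)=\sum_jr_j\sum_{k\le m}B_{kj}\,\psi(s'_{kj})-\psi(s'_n)$$

be nonzero at the uniform $r$ for every $s'$ that is not blind.

To see that this is possible, view the value at the uniform $r$ as a polynomial in the free parameters of $B$ and $\psi$. If $s'_{kj}\ne s'_{k'j}$ for some $k,k',j$, then shifting weight from $B_{kj}$ to $B_{k'j}$ changes it. Otherwise it equals $|L|^{-1}\sum_j\psi(s'_{1j})-\psi(s'_n)$. In that expression the parameter $\psi(s'_n)$ has a nonzero coefficient unless $s'$ is blind. So we need only avoid the zeros of finitely many nonzero polynomials. Choose a rational point that does so, and rescale $\psi$ to be integral.

By continuity, there are rationals $\kappa,\vartheta\in(0,1)$ with $2\kappa<\min|B_{kj}|$ such that

$$|\Theta_{s'}(r)|>m\kappa\quad\text{if $s'$ is not blind and }\max_j\big|r_j-1/|L|\big|\le\vartheta .\tag{12}$$

*Step 3: scaling the equations.* Let

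$$\Lambda=\big(1+\max|B_{kj}\psi(l)|\big)/\vartheta .$$

Choose a rational $\tau$ so small that all entries of $K$ are within $\kappa/\Lambda$ of $1/|L|$. Represent the equation $r_{j_0}=(Kr')_{j_0}$ by

$$g(j,l)=\Lambda\,(\mathbf 1_{j=j_0}-K_{j_0l}).$$

Multiply each of the other equations by a positive rational so that its $g$ is bounded by $\kappa$.

Let $g_1,\dots,g_m$ list all these functions and their negatives, so that $\sum g_k=0$. We can write $g_k(j,l)=g^0_k(j)+g^1_k(j,l)$ with $|g_k^1|\le\kappa$ and $\sum_k g_k^0=0$. Here $g_k^0(j)=\pm\Lambda(\mathbf 1_{j=j_0}-1/|L|)$ for the first group of equations, and $g_k^0=0$ for the others.

*Step 4: a test for player 5.* Choose nonzero rationals $A_1,\dots,A_{m+1}$ with sum zero such that $\sum_kA_k\psi(s_k)\ne0$ for every nonconstant $s\in L^{m+1}$. This excludes finitely many proper subspaces of the hyperplane $\sum A_k=0$. Define

$$H_k(j,l)=A_k\psi(j)+B_{kj}\psi(l)+g_k(j,l)\quad(k\le m),$$

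$$H_{m+1}(j)=A_{m+1}\psi(j),\qquad H_n(l)=-\psi(l).$$

Multiply all $A_k$ by a large common factor. Then $\Phi(s,\sigma_6)\ne0$ for every $\sigma_6$ and every $s$ that is not blind. Also, different labels $j$ then give different values of $H_k$. For fixed $j$, different labels $l$ give different values because $|B_{kj}|>2\kappa$. Thus each $H_k$ is injective.

*Step 5: verification.* Part (i) follows from $\sum A_k=0$, $\sum_kB_{kj}=1$ and $\sum g_k=0$.

Suppose that the conditions in (ii) hold. By Step 4, $\sigma_5$ is a mixture $r$ of blind strategies. From $H_{m+1}=0$ we get $\psi\cdot r=0$. In a branch belonging to the equation $r_{j_0}=(Kr')_{j_0}$, the condition $H_k=0$ now gives

$$\Lambda\,\big|r_{j_0}-1/|L|\big|\le\max|B_{kj}\psi(l)|+\kappa\le\Lambda\vartheta ,$$

whatever player 6 does. So (12) applies. For every $s'$,

$$\Phi(r,s')=\Theta_{s'}(r)+\sum_{k\le m}\sum_jr_j\,g^1_k(j,s'_{kj}),$$

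and the double sum is at most $m\kappa$ in absolute value. Hence $\Phi(r,s')\ne0$ unless $s'$ is blind. So $\sigma_6$ is a mixture $r'$ of blind strategies, and $H_n=0$ gives $\psi\cdot r'=0$. For $k\le m$,

$$H_k(r,r')=A_k\,\psi\cdot r+\Big(\sum_jB_{kj}r_j\Big)\psi\cdot r'+g_k(r,r').\tag{13}$$

Thus (11) holds and $(r,r')\in R$.

Conversely, on $R$ we have $\psi\cdot r=\psi\cdot r'=0$, by symmetry in the sign. So $H=0$ by (13), and the conditions on $\Phi$ follow from (i). This proves (ii). The preceding paragraph then applies at every point of $R$ and, with Step 4, proves (iii).

Finally, a vector in the kernel of $DH$ at a point of $R$ annihilates $\psi\cdot r$ and $\psi\cdot r'$. By (13), it satisfies the linearization of (11), so it is tangent to $R$. The reverse inclusion holds because $H=0$ on $R$. This proves (iv). ■

**Proof of Lemma 3.** (i) The first assertion follows from Lipschitz continuity. For the second, obtain $\bar\sigma\in E$ from $\sigma$ by moving each player's irregular mass to a fixed regular strategy. Then $|\sigma-\bar\sigma|=O(\mu)$. By Taylor's theorem on $E$, the value of the function at $\bar\sigma$ is $O(\operatorname{dist}(\bar\sigma,V)^2)$. Its value at $\sigma$ differs from this by $O(\mu)$. Lemma 2 shows that $P$ satisfies the hypotheses.

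(ii) On $E$, use the coordinates $\xi_k=\hat p_k-1/n$, $\xi'_k=q_k-1/n$ and $(r,r')$. The vectors $\xi$, $\xi'$ and $H$ all have coordinate sum zero. By (3),

$$\frac P{\lambda\cdot p}=-n\,\xi\cdot\xi'-\frac\delta n(\xi+\xi')\cdot H-\delta\sum_k\xi_k\xi_k'H_k .$$

Since $P|_E$ and its derivative vanish on $V$, the positive factor $\lambda\cdot p$ does not affect the kernel of the Hessian there. Let $v$ be a variation of $(r,r')$ and put $v'=DH\,v$. The quadratic part of the right side is

$$-n\Big(\xi+\frac{\delta v'}{n^2}\Big)\cdot\Big(\xi'+\frac{\delta v'}{n^2}\Big)+\frac{\delta^2}{n^3}|v'|^2 .$$

Take the two bracketed vectors and $v$ as new linear coordinates. The form is then the direct sum of a nondegenerate form and a semidefinite form in $v$ with kernel $\{v'=0\}$. Its kernel is therefore $\{\xi=\xi'=0,\ DH\,v=0\}$. By Lemma 1(iv), this is the tangent space of $V$.

(iii) By (ii) and the compactness of $V$, the Hessian of $P|_E$ is uniformly injective on the normal spaces of $V$ in $E$. Expanding the gradient at the nearest point of $V$ gives

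$$|\nabla(P|_E)(\bar\sigma)|\ge c\operatorname{dist}(\bar\sigma,V)$$

for $\bar\sigma\in E$ near $V$.

Now let $\sigma$ be any state near $V$. By Lemma 2, the brackets in (2) that belong to irregular strategies are bounded away from zero. Those terms contribute at least $c\mu$ to $Q$. The regular strategies have frequencies bounded away from zero. Their terms contribute at least

$$c\,|\nabla(P|_E)(\bar\sigma)|^2-C\mu^2\ \ge\ c'\operatorname{dist}(\sigma,V)^2-C'\mu^2 .$$

So $Q$ is at least a positive multiple of $e^2$ on an open neighborhood of $V$.

On the compact complement of this neighborhood, $P$ and $Q$ have no common zero, by Lemma 2. There $Q$ is bounded away from zero on $\{|P|\le c_0\}$ for some $c_0>0$. Since $e$ is bounded, (iii) follows. ■

**Proof of Lemma 4.** Part (i) holds for small $\eta$, because $P$ is injective and nonzero on the terminal nodes and the $U_i$ are bounded on $\mathcal W$. In what follows, all constants are uniform in $W\in\mathcal W$ and $\eta\in(0,1]$.

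Put $\tilde\gamma=\rho\gamma\zeta^2$, evaluated at $y(\sigma)$. We first show that

$$F=z^2+O(e|z|+e^2),\qquad \dot F=2\eta\tilde\gamma z^2+O(e|z|+e^2).\tag{14}$$

Let $\hat z=z^5\cdot r$, where $r$ is the distribution of player 5's label in branch $m+1$. Let $o=p_1q_1/\pi$. The polynomial $F-o\hat zz$ vanishes on $E$, and so does its time derivative, since $E$ is invariant. Both are therefore $O(\mu)$, and $\mu\le e^2$. By Theorem 2(i) and (6), the functions

$$o-1,\qquad \dot o,\qquad\hat z-z,\qquad\dot z-\eta\tilde\gamma z,\qquad\dot{\hat z}-\eta\tilde\gamma z$$

vanish on $V$. So they are $O(e)$. Since $z$ is bounded, the product rule gives (14).

The first estimate in (14) implies

$$z^2\le2F+Ce^2 .\tag{15}$$

As $\eta F=f-P$ and $P=O(e^2)$, it follows that $\eta z^2\le2f+Ce^2$.

Choose $b>0$ with $4b|P|\le c_1e^2$ everywhere. Take $\eta$ so small that Theorem 2(ii) applies and $\eta|F|\le c_0/2$. If $0\le f\le c_0/2$, then $|P|\le c_0$, which gives the bound on $\dot P$. For small $\eta$, we then obtain

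$$\begin{aligned}\dot f&\le-c_1e^2+C\eta^2z^2+C\eta\,e|z|+C\eta\,e^2\\&\le-\tfrac12c_1e^2+C'\eta^2z^2\\&\le-\big(\tfrac12c_1-C''\eta\big)e^2+2C'\eta f .\end{aligned}$$

The second line uses $C\eta\,e|z|\le\frac14c_1e^2+C^2\eta^2z^2/c_1$. Taking $C''\eta\le c_1/4$ and $2C'\eta\le b$ gives (7). ■

**Proof of Lemma 5.** We begin with the standard polar description of a homogeneous field, also used by Korda (2026) and by Shevchenko, Liu and Liu (2026). Let $I(\theta,t)$ be the integral of $\gamma$ over $[0,t]$ along the solution of the first equation in (6) that starts at $\theta$. For a nonzero solution of $\dot v=W(v)$, use the clock $\int|v|^{D-1}dt$. In this clock, $v/|v|$ solves that equation and $\log|v|$ has derivative $\gamma$.

We claim that $W$ is globally asymptotically stable if and only if

$$\text{for each unit vector $\theta$ there is $t\ge 0$ with } I(\theta,t)<-1.\tag{16}$$

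Necessity is clear. If (16) holds, compactness of the sphere allows the times to be chosen bounded. Concatenating such intervals gives $I(\theta,t)\le C-ct$ for all $\theta$ and $t$, with $c>0$. Then $|v|\le\exp(C)|v(0)|$, so solutions exist forever and the origin is stable. If the new clock stayed bounded, $|v|$ would stay bounded away from zero, which would make the clock diverge. So the clock diverges and $v\to0$.

(ii) If (16) fails, choose $\theta$ with $I(\theta,t)\ge-1$ for all $t\ge 0$. Start at the point of $V$ that corresponds to $(\theta,z_0,\sqrt{1-z_0^2})$, with $z_0>0$ small. Along (6), the logarithmic derivative of $z/\zeta$ is $\gamma$. Hence $z/\zeta\ge z_0/3$ forever. The flow on $V$ differs from (6) only by a positive change of time. So $f=\eta z^2$ stays bounded away from zero, while its initial value $\eta z_0^2$ is arbitrarily small.

(i) Constants may now depend on $W$. Choose $T$ with $I(\theta,T)<0$ for all $\theta$, and put

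$$\chi(\theta)=\int_0^T\exp(2I(\theta,t))\,dt .$$

Differentiating along (6) gives $X\chi+2\gamma\chi=\exp(2I(\theta,T))-1<0$. Since $\zeta^2=1-z^2$ on $M$, we have there

$$\rho X\chi+2\tilde\gamma\chi\le-c+Cz^2$$

for some $c>0$. Extend $\chi$ from $M$ to a smooth positive function of $y$, and evaluate it at $y(\sigma)$. The last inequality then holds at all states up to an error $O(e)$, and $\dot\chi=\eta\rho X\chi+O(e)$. By (14),

$$\frac d{dt}(\chi F)\le-c\eta z^2+Cz^4+C(e|z|+e^2).$$

By (15), $z^4\le2Fz^2+Ce^2$. Hence there is $F_0>0$ such that, wherever $F\le F_0$,

$$\frac d{dt}(\chi F)\le-c'z^2+C'e^2 .$$

Multiplying $\chi$ by a positive constant multiplies $c'$ and $C'$ by that constant. We may therefore assume that $\chi\le1$ and $\eta C'\le c_1/2$. Let $\chi_0>0$ be half the minimum of $\chi$ on the state space, and put

$$J=P+\eta\chi F=(1-\chi)P+\chi f .$$

Since $|J|\le C(e^2+z^2)$, (7) gives a $\nu\in(0,b]$ with

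$$\dot J\le-\nu|J|\qquad\text{wherever }0\le f\le c_0/2\text{ and }F\le F_0 .\tag{17}$$

Let $\varepsilon_1=\min\{c_0/2,\ \eta F_0/2\}$. Follow a trajectory for as long as $0<f\le\varepsilon_1$. Divide this period into three consecutive phases, any of which may be empty.

*Phase 1* lasts until the first time $t'$ at which $P\le2f$. During it, (7) gives $\dot f\le-bf$.

*Phase 2* lasts from $t'$ until the first time $t''\ge t'$ at which $P\le-\chi_0f$. During it, $\eta F=f-P\le2f$, so (17) applies. Also $J\ge\chi_0f$ throughout, and $J(t')\le2f(t')$. Therefore

$$f(t)\le\frac2{\chi_0}\,f(t')\exp(-\nu(t-t')).$$

*Phase 3* begins at $t''$. Write $t=t''+u$. By (7), $P$ stays negative and $|P(t)|\ge\chi_0f(t'')\exp(4bu)$. Substituting this in $\dot f\le b(f-|P|)$ and integrating gives

$$f(t)\le f(t'')\exp(bu)\Big(1-\frac{\chi_0}3\big(\exp(3bu)-1\big)\Big).$$

The right side reaches zero after a time that depends only on $b$ and $\chi_0$. So this phase has bounded length, and $f$ grows during it by at most a bounded factor.

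Together, the three phases give $f(t)\le C\exp(-\nu t)f(0)$ for as long as $0<f\le\varepsilon_1$, with $C\geq 1$ independent of the trajectory. Put $\varepsilon_0=\varepsilon_1/(2C)$. If $0<f(0)\le\varepsilon_0$, then $f$ never reaches $\varepsilon_1$. Once $f\le0$, it remains so by (7). This proves (i). ■
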